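# Voting without thresholds: the resolution of ensemble change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble methods for change-point detection split many sub-samples of a series and keep the locations that collect enough votes. Their known guarantees rest on a threshold for the CUSUM statistic, which must match the unknown noise level. We determine what the votes can do alone. Let every interval vote for its least-squares split, and keep the locations with unanimous support. For a series of length $T$, this rule is consistent once the change-points are $\exp\{(1+\varepsilon)\sqrt{2\log T}\}$ apart. It uses no threshold, penalty or variance estimate, and it applies to time-varying duration and Hawkes models. The constant is exact: at spacing $\exp\{(1-\varepsilon)\sqrt{2\log T}\}$, every monotone way of counting these votes fails. We also find the exact trade-off when a threshold is added. Finally, we show that voting on disjoint sub-samples turns any algorithm that beats a coin toss into a multiple change-point estimator with finite-sample error control. This second ensemble reaches the minimax spacing for independent data with only two moments.

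## 1 Introduction

Trades, quotes and earthquakes arrive at irregular times and in clusters. They are commonly described by the autoregressive conditional duration (ACD) model of Engle and Russell (1998) or the self-exciting process of Hawkes (1971). To find changes in such a model, one transforms the data into a sequence whose mean jumps and looks for large CUSUM statistics. The difficulty is to decide what is large. The answer depends on a long-run variance that is unknown and differs between regimes.

Binary Segmentation (BS) splits a series where the CUSUM statistic peaks, and repeats. Its refinements by Fryzlewicz (2014), Baranowski et al. (2019) and Kovács et al. (2023) search over many sub-intervals. When the noise level is known, jumps of fixed size can be recovered at spacing of order $\log T$, and this is optimal (Chan and Walther, 2013; Verzelen et al., 2023). These methods all need a threshold or penalty on the scale of the noise. Self-normalisation (Zhao et al., 2022) removes the long-run variance, with a consistency theory for spacings proportional to $T$.

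Ensemble Binary Segmentation (EBS; Korkas, 2022) introduces another kind of evidence. It runs BS on random intervals and ranks locations by how often they are selected, in the spirit of stability selection (Meinshausen and Bühlmann, 2010). Its consistency theorem, however, still assumes a threshold of at least order $\sqrt{\log T}$, and the vote quota is chosen by simulation. Korkas also records referees' doubts about the overlap of the intervals and about ranking by frequency. Wang and Hsieh (2021) vote across encodings of a series. Prabashwara et al. (2026) show that voting preserves the consistency of detectors that are already consistent. We know of no result on whether agreement among overlapping intervals can establish a change-point by itself.

In this work we answer that question exactly. Agreement is sufficient, and its critical spacing is

$$\delta_T^*=\exp\{(1+o(1))\sqrt{2\log T}\}.$$

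This is smaller than every power of $T$ and larger than every power of $\log T$. Above it, a unanimity rule whose parameters depend only on $T$ is consistent under unknown, regime-dependent serial dependence (Theorem 1). Below it, pure noise contains locations that win every nearby interval, and no choice of sampling scheme, weights, quota or number of draws helps (Theorem 2). We then show how to pass this barrier by giving the voters disjoint data (Theorem 3). That result also treats arbitrary base algorithms, an extension that Korkas proposed.

Section 2 gives the models. Section 3 presents the unanimity rule and its sharp theory, and Section 4 treats disjoint sub-samples. Proofs are in the Appendix. The paper is theoretical and reports no simulations.

## 2 Time-varying models and their transformation

We observe

$$y_t=f_t+z_t,\qquad 1\le t\le T.\tag{1}$$

The signal $f$ is constant on each segment $(\eta_i,\eta_{i+1}]$, where $0=\eta_0<\eta_1<\dots<\eta_{N+1}=T$. Write $\kappa_i=|f_{\eta_i+1}-f_{\eta_i}|$ and $\delta_T=\min_i(\eta_{i+1}-\eta_i)$. All of these, including $N$, may depend on $T$.

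Put $Z(k,l)=\sum_{k<t\le l}z_t$. We ask that the noise be roughly Brownian beyond some integer scale $d=d_T$.

**(A1)** There are constants $\sigma_0,\dots,\sigma_N>0$ and standard Brownian motions $B_0,\dots,B_N$, with any joint law, such that with probability tending to one

$$\big|Z(k,l)-\sigma_i\{B_i(l)-B_i(k)\}\big|\le\sigma_i\sqrt{\max(l-k,d)}$$

for all $i$ and all $\eta_i\le k<l\le\eta_{i+1}$.

The $\sigma_i$ are unknown and their ratios are unrestricted. Independent Gaussian noise with a different variance on each segment satisfies (A1) for every $d$. The condition also covers the two models considered by Korkas (2022).

The time-varying ACD model (tvACD) has durations $x_t=\psi_t\varepsilon_t$, where

$$\psi_t=\omega(t)+\sum_{j=1}^p\{\alpha_j(t)x_{t-j}+\beta_j(t)\psi_{t-j}\}.$$

The $\varepsilon_t$ are i.i.d. and nonnegative with mean one, and their law is otherwise arbitrary. The coefficients are nonnegative and constant on segments. Uniformly in $T$, we assume that $\omega$ and the means of the initial values are bounded and that $\sup_t\sum_j\{\alpha_j(t)+\beta_j(t)\}<1$.

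The time-varying Hawkes process (tvHawkes) starts empty and has intensity

$$\mu(\tau)+\sum_{\tau_j<\tau}\alpha(\tau)e^{-\beta(\tau)(\tau-\tau_j)},$$

with nonnegative parameters that are constant on segments. We assume that $\mu$ is bounded and that $\alpha\le\bar\alpha<\underline\beta\le\beta$ for fixed $\bar\alpha$ and $\underline\beta$.

**Proposition 1.** *Let $y_t$ be a fixed bounded Lipschitz function of $(x_t,\dots,x_{t-p},\psi_{t-1},\dots,\psi_{t-p})$ in the tvACD model, or a fixed bounded function of the number of events in $(t-1,t]$ in the tvHawkes model. Suppose that its long-run variances in the stationary regimes are bounded away from zero. Then (A1) holds for every $d\ge(\log T)^{15}$, with $\sigma_i=O(\log T)$ and with $f_t$ within $o(1)$ of the stationary mean of the current regime.*

## 3 The segmentation algorithm

### 3.1 Votes and counting rules

Let $S_k=y_1+\dots+y_k$. For $s<k<e$ and $v=e-s$, the CUSUM statistic is

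$$C(s,k,e)=\sqrt{\frac{k-s}{v}}\;\frac{S_e-S_k}{\sqrt{e-k}}-\sqrt{\frac{e-k}{v}}\;\frac{S_k-S_s}{\sqrt{k-s}}.\tag{2}$$

The interval $(s,e]$ *votes* for the $k$ that maximises $|C(s,k,e)|$, with ties broken in any fixed way. This is the least-squares split, and the first split made by BS. We do not recurse, since recursion needs a stopping rule.

The interval abstains if its maximum is below a threshold $\pi_T\ge0$. Our main case is $\pi_T=0$. Then every interval votes, and rescaling the data changes no vote.

If $s<t<e$, we call $t-s$ and $e-t$ the *arms* of the interval about $t$. Given a tolerance $d$, the interval *supports* $t$ if it votes within distance $d$ of $t$.

A *counting rule* specifies a tolerance and, for each $t$, which sets of intervals are winning. It *elects* $t$ if the supporters of $t$ form a winning set. The only requirement is that a superset of a winning set is winning. The winning sets may be random, independently of the data.

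This definition covers any number of draws from any distribution, with any nonnegative weights and any quota. In particular it covers the quota rule of EBS applied to these votes.

### 3.2 The unanimity rule

**Algorithm 1.** The inputs are integers $d$ and $n$.

1. Elect $t\in[n,T-n]$ if every interval with both arms in $[d^2,n]$ supports $t$ with tolerance $d$.
2. Divide the elected locations into groups at gaps longer than $n$. Let $\hat N$ be the number of groups.
3. For the first member $t$ of the $i$th group, let $\hat\eta_i$ be the vote of $(t-n,t+n]$.

The rule exploits a known defect of least-squares splitting. In noise, it tends to cut near an end of the interval (Breiman et al., 1984). Among about $n$ possible starting points, some begin with an unusually large fluctuation, which gives an end cut of height $h\approx\sqrt{2\log n}$ in noise units. A unanimous location must beat that cut, so the data supply their own threshold.

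This height is far below the usual $\sqrt{2\log T}$, but it must be exceeded for every length of the other arm. On a logarithmic time scale, normalised partial sums behave like an Ornstein–Uhlenbeck process. Holding that process at height $h$ for time $\log n$ has probability about $\exp(-h^2\log n/8)$. The two sides together give $\exp\{-(\log n)^2/2\}$, which equals $1/T$ when $\log n=\sqrt{2\log T}$.

### 3.3 Theoretical properties

We impose two conditions on the change-points.

**(B1)** $\delta_T\ge2n$.

**(B2)** $\kappa_i\sqrt d\ge\max\{\pi_T,\ 30\max(\sigma_{i-1},\sigma_i)\sqrt{\log T}\}$ for $1\le i\le N$.

**Theorem 1.** *Let $d\ge\log^2T$ and $\log d=o(\log n)$. Suppose that (A1), (B1) and (B2) hold, and put $\lambda=\pi_T/\max_i\sigma_i$. If, for some fixed $\varepsilon>0$,*

$$\max(\lambda^2,\,2\log n)\,\log n\ge(4+\varepsilon)\log T,\tag{3}$$

*then Algorithm 1 satisfies*

$$\mathbb P\Big(\hat N=N,\ \max_i|\hat\eta_i-\eta_i|\le d\Big)\to1.$$

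*In particular, for $\pi_T=0$ condition (3) holds whenever $\log n\ge(1+\varepsilon)\sqrt{2\log T}$.*

The case $N=0$ is included. For i.i.d. Gaussian noise of variance $\sigma^2$, the proof also gives the usual rate $|\hat\eta_i-\eta_i|=O(\sigma^2\kappa_i^{-2}\log T)$.

No counting rule does better, even for bounded signals in white noise of known variance.

**Theorem 2.** *Let the $z_t$ be i.i.d. standard normal and let $\pi_T=\lambda\ge0$. Let $\delta$ be an integer with $\delta/\log T\to\infty$. Suppose that, for some fixed $\varepsilon>0$,*

$$\max(\lambda^2,\,2\log\delta)\,\log\delta\le(4-\varepsilon)\log T.\tag{4}$$

*Take any counting rule with tolerance at most $\delta/2$. Then there is a signal $f$ with $|f_t|\le10$, all jumps at least $1$ and spacing at least $\delta$, having a change-point $\eta$ for which*

$$\mathbb P_f(\text{a location within }\delta/2\text{ of }\eta\text{ is elected})\le\mathbb P_{f\equiv0}(\text{some location is elected})+o(1).$$

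*The $o(1)$ term does not depend on the rule.*

To compare the theorems, take standard Gaussian noise, jumps at least $1$, $\lambda\le\log T$ and $\log\delta/\log\log T\to\infty$. Theorem 1 applies with $d=\lceil\log^2T\rceil$ and $n=\lfloor\delta/2\rfloor$. The boundary for consistency of counting rules is therefore

$$\max(\lambda^2,\,2\log\delta)\,\log\delta=4\log T,$$

and unanimity attains it. Above $\delta_T^*$ no threshold is needed. Below it, the smallest workable threshold is $(2+o(1))\sqrt{\log T/\log\delta}$.

The obstruction is a property of pure noise.

**Corollary 1.** *Let the data be i.i.d. Gaussian and $\pi_T=0$. Let $R_T$ be the largest $n$ such that some $t\in[n,T-n]$ is the exact vote of all $n^2$ intervals with arms in $[1,n]$. Then*

$$\frac{\log R_T}{\sqrt{2\log T}}\to1\quad\text{in probability}.$$

### 3.4 Choice of parameters

A universal choice is

$$\pi_T=0,\qquad d=\big\lceil\exp\{(\log T)^{1/4}\}\big\rceil,\qquad n=\big\lceil\exp\{(1+\varepsilon)\sqrt{2\log T}\}\big\rceil.$$

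With it, Algorithm 1 is consistent for all the models in Proposition 1, provided that the jumps in the stationary mean are bounded below and $\delta_T\ge2n$. It takes $O(Tn^2)=T^{1+o(1)}$ operations. These choices are asymptotic and have not been tuned for moderate samples.

## 4 Ensembles on disjoint sub-samples

Theorem 2 concerns least-squares votes on intervals. The supporters of a location all share the observations next to it, so one unusual stretch of noise can mislead them together. We now give each voter its own data and allow any base algorithm.

In this section $y_t$ takes values in any standard Borel space, and each segment is a stretch of a stationary sequence. Let $\bar\beta(q)$ be the $\beta$-mixing coefficient. That is, $\bar\beta(q)$ is the largest total variation distance, over $t$, between the joint law of $(y_s)_{s\le t}$ and $(y_s)_{s>t+q}$ and the product of their laws. The *base algorithm* is any map, possibly randomised, that takes $3q$ observations and returns a split in $\{1,\dots,3q-1\}$.

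**Algorithm 2.** Fix a level $\alpha\in(0,1/2]$, an advantage $\gamma\in(0,1/2]$ and a smallest block length $q_0$. For each power of two $q\in[q_0,T]$, put

$$K_q=\big\lceil8\gamma^{-2}\log\{T/(\alpha q)\}\big\rceil,\qquad Y_j=(y_{2jq+1},\dots,y_{2jq+q}).$$

Cut $j$ separates $Y_{j-1}$ from $Y_j$. Its *range* is $\big(2q(j-2K_q),\,2q(j+2K_q)\big]$, and we use only cuts whose range lies in the sample.

1. For each cut, voter $k=1,\dots,K_q$ joins three blocks. The first is $Y_{j-2k}$ and the last is $Y_{j+2k-1}$. An independent fair coin decides whether the middle block is $Y_{j-2k+1}$, from the left, or $Y_{j+2k-2}$, from the right.
2. The voter runs the base algorithm. If the middle block came from the left, it supports the cut when the split exceeds $3q/2$. Otherwise it supports the cut when the split is at most $3q/2$.
3. Elect every cut with at least $(1+\gamma)K_q/2$ supporters.
4. Go through the elected ranges from shortest to longest, and keep each one that is disjoint from those already kept.

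Without a change, the input reveals nothing about the coin, up to the dependence between blocks. The null law of the votes is therefore known, whatever the base algorithm does. Voting on disjoint blocks is the device behind the median of means (Nemirovsky and Yudin, 1983). Step 4 follows Baranowski et al. (2019) and Pilliat et al. (2023).

For recovery we need two conditions at each change-point $\eta_i$.

**(C1)** For some power of two $q_i\ge q_0$, a voter given independent blocks from the two adjacent regimes supports the cut with probability at least $1/2+\gamma$.

**(C2)** Both adjacent segments are longer than $2\ell_i$, where $\ell_i=8q_iK_{q_i}$.

The algorithm does not know the $q_i$. We say that a range *contains* a change-point $\eta$ if it includes both $\eta$ and $\eta+1$.

**Theorem 3.** *Let $b_T=\sum_q(T/q)\bar\beta(q)$, summed over the block lengths used.*

*(i) For every base algorithm, with probability at least $1-\alpha-b_T$, every kept range contains a change-point.*

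*(ii) Under (C1) and (C2), with probability at least $1-2\alpha-b_T$, exactly $N$ ranges are kept, and the $i$th from the left contains $\eta_i$ and has length at most $\ell_i$.*

For example, take independent real data with variances at most $\sigma^2$, so that $b_T=0$ with $q_0=1$. Let the base algorithm maximise $|S_k-kS_{3q}/(3q)|$ over the partial sums of its input. Without noise, this criterion equals $2\kappa_iq/3$ at the change and is at most $\kappa_iq/2$ on the wrong half. An error therefore requires a noise partial sum of size at least $\kappa_iq/24$. By Kolmogorov's inequality, (C1) holds with $\gamma=1/4$ once $q\ge6912\sigma^2/\kappa_i^2$.

For $\kappa_i\le\sigma$, condition (C2) then holds as soon as the length $\delta$ of the shorter adjacent segment satisfies

$$\kappa_i^2\delta\ge C\sigma^2\log\{T/(\alpha\delta)\}$$

for an absolute constant $C$. This is the minimax order for Gaussian noise of known variance (Chan and Walther, 2013; Verzelen et al., 2023). Here it is attained by counting votes, with two moments and $\sigma$ unknown.

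## 5 Conclusion

Selection frequency is evidence in its own right. For least-squares votes on intervals, it yields consistency above spacing $\exp\{(1+o(1))\sqrt{2\log T}\}$ and not below, and unanimity is an optimal way to count. With disjoint sub-samples, votes alone reach the minimax spacing. We have not determined the fewest random draws that attain the boundary in Theorem 1, or the boundary for votes cast by fully recursive BS.

## Appendix: Proofs

We use the following known facts.

**(F1)** (Shao, 1995.) For a standard Gaussian random walk $W$,
$$\max_{0\le k<l\le n}\frac{|W_l-W_k|}{\sqrt{2(l-k)\log n}}\to1\quad\text{almost surely}.$$

**(F2)** (Royen, 2014.) For a centred Gaussian law and closed symmetric convex sets $A$ and $B$, $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$.

**(F3)** If $X$ is a standard Gaussian vector and $A$ is symmetric, then $\mathbb P(X-x\in A)\ge e^{-\|x\|^2/2}\,\mathbb P(X\in A)$. For Brownian motion, $\mathbb P(\sup_{[0,1]}|B|\le r)\ge\frac12e^{-\pi^2/(8r^2)}$.

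**(F4)** (Sakhanenko, 1984.) Independent centred variables with $|X_j|\le K$ can be coupled with independent centred Gaussians of the same variances so that the largest difference $D$ of their partial sums satisfies $\mathbb Ee^{c_0D/K}\le1+(\sum_j\operatorname{Var}X_j)^{1/2}/K$. Here $c_0>0$ is absolute.

### A.1 Proof of Theorem 1

Fix a small $\theta>0$. With probability tending to one, the bound in (A1) holds together with the following two statements.

**(a)** Within every segment, $|B_i(l)-B_i(k)|\le3\sqrt{(l-k)\log T}$. Hence

$$|Z(k,l)|\le4\sigma_i\sqrt{\max(l-k,d)\log T}.\tag{5}$$

**(b)** Every stretch of length $\lfloor n/4\rfloor$ within a segment contains a stretch of length $d$ over which $B_i$ moves by at least $(1-\theta)\sqrt{2d\log n}$.

Statement (a) is a union bound. For (b), a stretch contains $n^{1-o(1)}$ disjoint blocks of length $d$, and each succeeds independently with probability $n^{-(1-\theta)^2-o(1)}$. So (b) fails with probability at most $T\exp(-n^\theta)$ for large $T$. This tends to zero because $\log\log T\le\log d=o(\log n)$. We work on these events, with $T$ large.

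*Step 1: intervals with one change-point.* Let $(s,e]$ contain only the change-point $\eta_i$, with arms $a,c\ge d^2$. Put $\zeta=4\max(\sigma_{i-1},\sigma_i)\sqrt{\log T}$, so that $\kappa_i^2d>48\zeta^2$ by (B2). Suppose that the least-squares split is $\eta_i+k$ with $k>d$. The other side is symmetric.

Let $P$ project onto vectors that are constant on the three blocks cut out by $\eta_i$ and $\eta_i+k$. Let $V_0$ and $V_k$ be the subspaces with a single split at these two points. Since $f\in V_0$ and the split at $\eta_i+k$ is optimal,

$$\operatorname{dist}(f,V_k)\le\|Pz\|+\operatorname{dist}(Py,V_k)\le\|Pz\|+\operatorname{dist}(Py,V_0)\le2\|Pz\|.$$

Also $\operatorname{dist}^2(f,V_k)=\kappa_i^2ak/(a+k)$. Therefore

$$\kappa_i^2\min(a,k)\le8\|Pz\|^2.\tag{6}$$

If $c-k\ge d$, then (5) gives $\|Pz\|^2\le3\zeta^2$, so $\kappa_i^2d\le24\zeta^2$. If $c-k<d$, then $\|Pz\|^2\le3d\zeta^2$ and $\min(a,k)\ge d^2/2$, so $\kappa_i^2d\le48\zeta^2$. Both are impossible.

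Moreover $|C(s,\eta_i,e)|\ge\kappa_id/\sqrt2-\sqrt2\zeta\ge\kappa_i\sqrt d\ge\pi_T$. So the interval votes, and it votes within $d$ of $\eta_i$. For i.i.d. Gaussian noise, $\|Pz\|^2\le27\sigma^2\log T$ for every $k$, and (6) gives the sharper rate stated after the theorem.

It follows that every $\eta_i$ is elected. If $2d<|t-\eta_i|\le n/2$, then by (B1) the interval $(t-n,t+n]$ contains only $\eta_i$. It votes within $d$ of $\eta_i$, so $t$ is not elected.

*Step 2: a false election forces large sums at all scales.* Suppose that $t$ is elected and lies further than $n/2$ from every change-point. Move $t$ to the origin, subtract the level of its segment and divide by $\sigma_i$. Let $S$ and $B$ denote the partial sums and the Brownian motion, both set to zero at the origin.

By (b) and (A1), there is $s\in[-n/2,-n/4]$ with

$$|S_{s+d}-S_s|/\sqrt d\ge(1-\theta)\sqrt{2\log n}-1.$$

Take any integer $c\in[d^2,n/\log^2T]$. Since $d\log T=o(n)$, (2) and (5) give

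$$|C(s,s+d,c)|\ge(1-\theta)\sqrt{2\log n}-2.$$

Put $h=\max(\lambda,\sqrt{2\log n})$. The interval $(s,c]$ does not abstain, and it votes for some $k$ with $|k|\le d$. Thus $|C(s,k,c)|\ge(1-\theta)h-2$.

We now bound the same statistic from above. The second term of (2) is $O(\sqrt{c\log T/n})=o(1)$. The first is at most

$$\frac{|B(c)|+\sqrt c+4\sqrt{d\log T}}{\sqrt{c-d}}=\frac{|B(c)|}{\sqrt c}+1+o(1)$$

in absolute value, by (a) and the bounds $c\ge d^2$ and $d\ge\log^2T$. The same argument applies with left and right exchanged. Since $h\to\infty$,

$$|B(\pm c)|/\sqrt c\ge(1-2\theta)h\quad\text{for all integers }c\in[d^2,n/\log^2T].\tag{7}$$

*Step 3: the probability of (7).* Put $c_1=d^2$ and $c_{j+1}=\lceil e^\theta c_j\rceil$. The number of these points in the range of (7) is $J=(1+o(1))\theta^{-1}\log n$.

The $2J$ variables $B(\pm c_j)/\sqrt{c_j}$ are standard Gaussian. The two sides are independent, and on one side the correlation between the $j$th and $j'$th variables lies in $[0,e^{-\theta|j-j'|/2}]$. Summing along rows, the covariance matrix has norm at most $\coth(\theta/4)$.

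Put $x=(1-2\theta)^2h^2\tanh(\theta/4)$, which tends to infinity. The probability of (7) is at most

$$\mathbb P(\chi^2_{2J}\ge2Jx)\le e^{-J(x-1-\log x)}=\exp\Big\{-(1+o(1))(1-2\theta)^2\,\frac{\tanh(\theta/4)}{\theta}\,h^2\log n\Big\}.$$

As $\theta\to0$, $\tanh(\theta/4)/\theta\to1/4$. By (3), the bound is $o(1/T)$ for small enough fixed $\theta$. A union bound over $t$ excludes all the elections considered in Step 2.

The elected set therefore contains every $\eta_i$ and lies within $2d$ of the change-points. By (B1) it forms $N$ groups. Step 1 gives $|\hat\eta_i-\eta_i|\le d$. ∎

### A.2 Unanimity in pure noise

We first describe paths on which the origin wins every interval. They resemble the cusp $\sqrt{|k|}$, which noise produces far more easily than the shape $|k|$ of a real jump.

**Lemma 1.** *Let $0<\theta<1/10$ and $H>0$. Let $(S_k)_{|k|\le n}$ have $S_0=0$, and put $U_k=S_k/\sqrt{|k|}$. Suppose that*

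*(i) $H\le U_k\le(1+\theta^2/2)H$ for all $k\ne0$;*

*(ii) $U_k<U_j\big(1+\theta\sqrt{|j|/(2|k|)}\big)$ whenever $jk<0$;*

*(iii) $|S_l-S_k|\le(1-3\theta)H\sqrt{|l-k|}$ whenever $1-\theta^2<k/l<1$.*

*Then, for all $1\le a,c\le n$, we have $C(-a,0,c)\ge H$ and $|C(-a,k,c)|<C(-a,0,c)$ for every other split $k$.*

*Proof.* Put $v=a+c$. By (2) and (i),

$$C_0:=C(-a,0,c)=\frac{\sqrt c\,U_{-a}+\sqrt a\,U_c}{\sqrt v}\ge H.$$

By reflection it suffices to treat $0<k<c$.

Suppose first that $k>(1-\theta^2)c$. By (iii), the first term of (2) is at most $(1-3\theta)H$ in absolute value. The second is at most $2\theta H$, since $|S_k-S_{-a}|\le2H\sqrt{a+k}$. The total is less than $H$.

Now let $k\le(1-\theta^2)c$, and put $\phi=(a+k)/v$. The claim is equivalent to $E_-(k)<S_k<E_+(k)$, where

$$E_\pm(k)=(1-\phi)S_{-a}+\phi S_c\pm C_0\sqrt{v\phi(1-\phi)}.$$

The function $E_-$ is convex, with $E_-(0)=0$ and $E_-(c)=S_c$. So by (i),

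$$E_-(k)\le\frac kcS_c\le\sqrt k\,(1-\theta^2/2)\,U_c<\sqrt k\,H\le S_k.$$

The upper curve factorises:

$$E_+(k)=\Big(\sqrt{1-\phi}\;U_{-a}+\sqrt\phi\;U_c\Big)\Big(\sqrt{a(1-\phi)}+\sqrt{c\phi}\Big).$$

Since $c\phi=k+a(1-\phi)\ge k$, the second factor is at least $\sqrt k\,\{1+\sqrt{a(1-\phi)/k}\}$. Also $1-\phi\ge\theta^2c/v$.

If $a\ge c$, then $a(1-\phi)/k\ge\theta^2/2$, and the first factor is at least $H$. Hence $E_+(k)\ge\sqrt k\,H(1+\theta/\sqrt2)>S_k$ by (i).

If $a<c$, then $1-\phi\ge\theta^2/2$, so $U_{-a}\le(1+\sqrt{1-\phi})U_c$ by (i). Multiplying by $1-\sqrt{1-\phi}$ gives

$$(1-\sqrt{1-\phi})\,U_{-a}\le\phi\,U_c\le\sqrt\phi\,U_c.$$

The first factor is therefore at least $U_{-a}$. Hence $E_+(k)\ge\sqrt k\,U_{-a}\{1+\theta\sqrt{a/(2k)}\}>S_k$ by (ii). ∎

**Lemma 2.** *Let the data be i.i.d. standard normal, and let $L=\log n\to\infty$ and $h\ge\sqrt{2L}$. Consider the event that every interval with arms in $[1,n]$ about a given location has its unique CUSUM maximum there, with value at least $h$. This event has probability at least $\exp\{-(1+o(1))h^2L/4\}$, uniformly in $h$.*

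*Proof.* Fix $\theta\in(0,1/10)$. Put

$$H=\frac h{1-6\theta},\qquad w=\frac{\theta^2H\log L}{10L}.$$

Define a slightly tilted cusp by $g(0)=0$ and

$$g(x)=H\sqrt{|x|}\,\Big\{1+\frac{\theta^2}8+\frac{\theta^2}4\Big(1-\frac{\log|x|}L\Big)\Big\},\qquad1\le|x|\le n.$$

Let $\mathcal K$ be the set of paths $W$ with $W_0=0$ that satisfy, on each side of the origin,

$$|W_k|\le w\sqrt{|k|},\qquad|W_l-W_k|\le(1-5\theta)H\sqrt{|l-k|}.\tag{8}$$

We check that $S=g+W$ satisfies the conditions of Lemma 1 for $W\in\mathcal K$ and large $L$.

Condition (i) holds because $w\le\theta^2H/8$. It implies (ii) when $|j|\ge|k|$. Otherwise put $u=\log(|k|/|j|)$. The right side of (ii) exceeds the left by at least

$$\frac{\theta^2Hu}{4L}+\frac{\theta He^{-u/2}}{\sqrt2}-2w.$$

If $u\ge\log L$, the first term exceeds $2w$. If $u<\log L$, the second is at least $\theta H/\sqrt{2L}$, which exceeds $2w$. So (ii) holds.

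For $x\ge1$ we have $0\le g'(x)\le(1+\theta)H/(2\sqrt x)$. Thus $|g(l)-g(k)|\le2\theta H\sqrt{|l-k|}$ for the pairs in (iii), and (8) gives (iii).

It remains to bound $\mathbb P(S-g\in\mathcal K)$ for the Gaussian walk $S$. Half the sum of the squared increments of $g$, over both sides, is at most

$$g(1)^2+\int_1^ng'(x)^2\,dx\le(1+\theta)^2H^2(1+L/4).$$

By (F3),

$$\mathbb P(S-g\in\mathcal K)\ge\exp\{-(1+\theta)^2H^2(1+L/4)\}\;\mathbb P(S\in\mathcal K).\tag{9}$$

The two sides of the origin are independent. On one side, both conditions in (8) define closed symmetric convex sets, so (F2) bounds their joint probability below by the product. The second has probability tending to one by (F1), because $(1-5\theta)H\ge(1+\theta)\sqrt{2L}$.

For the first, embed the walk in a Brownian motion. Require it to stay within $w/5$ of zero on $[0,1]$. On each $[2^j,2^{j+1}]$ with $1\le2^j\le n$, require it to stay within $w2^{j/2}/5$ of its value at $2^j$. Summing a geometric series shows that these independent events imply the first condition. By (F3), their joint probability is at least $\exp\{-O(L+L/w^2)\}$.

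Since $H^2\ge2L$,

$$\frac L{w^2}=\frac{100L^3}{\theta^4H^2\log^2L}\le\frac{25H^2L}{\theta^4\log^2L}=o(H^2L).$$

So $\mathbb P(S\in\mathcal K)\ge\exp\{-o(H^2L)\}$. Insert this in (9), and then let $\theta\to0$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Put $n=\lceil\delta\log\delta\rceil$. Then $\log n\sim\log\delta$ and $n/\delta\to\infty$, and (4) gives $n=T^{o(1)}$. Let $F_t$ be the set of intervals with both arms about $t$ in $[1,n]$.

*Step 1: a change-point supported only by short intervals.* Let $\eta$ be a multiple of $\delta$ at distance at least $4n$ from both ends of the sample. Define $f$ as follows.

- It equals $-1$ on $(\eta-\delta,\eta]$ and $+1$ on $(\eta,\eta+\delta]$.
- It equals $0$ for the next $400\delta$ observations on each side.
- Beyond these it alternates between $10$ and $-10$ in runs of length $\delta$. The last run on the right is lengthened, by less than $\delta$, to reach $T$.

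Write $C_f$ for the CUSUM statistic of $f$. Let $|k-\eta|\le\delta$, and sum $f$ over the $i$ observations immediately to one side of $k$. The central part contributes at most $\min(i,\delta)\le\sqrt{i\delta}$ in absolute value. The alternating part contributes only if $i>400\delta$, and then at most $20\delta\le\sqrt{i\delta}$. By (2), $|C_f(s,k,e)|\le2\sqrt{2\delta}<2.9\sqrt\delta$ for every interval containing $k$.

Now let $|t-\eta|\le\delta/2$, and take an interval with an arm about $t$ longer than $n$. The outermost $2\delta$ observations of that arm include $\delta$ consecutive equal values $\pm10$. So for some $j\le2\delta$, the sum of $f$ over the outermost $j$ observations is at least $5\delta$ in absolute value. The sum over the rest of the interval is $O(\delta)$. At this split,

$$|C_f|\ge(5/\sqrt2-o(1))\sqrt\delta>3.4\sqrt\delta.$$

With probability tending to one, all CUSUM statistics of the noise are at most $3\sqrt{\log T}=o(\sqrt\delta)$ in absolute value. On that event, no such interval votes within $\delta$ of $\eta$. Hence, for every $t$ within $\delta/2$ of $\eta$, all supporters of $t$ belong to $F_t$.

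Let $A_\eta$ be the event that $F_t$ is a winning set for some $t$ within $\delta/2$ of $\eta$. It depends only on the randomness of the rule. Since supersets of winning sets are winning,

$$\mathbb P_f(\text{a location within }\delta/2\text{ of }\eta\text{ is elected})\le\mathbb P(A_\eta)+o(1).\tag{10}$$

*Step 2: noise assembles the same support.* Choose $R=T^{1-o(1)}$ such values of $\eta$, at least $4n$ apart. Let $X$ be the fraction of them for which $A_\eta$ occurs. Condition on the rule, and for each of these choose a location $t$ as in the definition of $A_\eta$.

Under $f\equiv0$, Lemma 2 with $h=\max(\lambda,\sqrt{2\log n})$ and (4) show that all of $F_t$ votes for $t$ with probability $p\ge T^{-1+\varepsilon/4-o(1)}$. When this happens, $t$ is elected. These events involve disjoint observations, so they are independent. By concavity,

$$\mathbb P_{f\equiv0}(\text{some location is elected})\ge\mathbb E\{1-(1-p)^{XR}\}\ge\{1-(1-p)^R\}\,\mathbb EX.$$

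Here $Rp\to\infty$, and $\mathbb P(A_\eta)\le\mathbb EX$ for at least one $\eta$. Together with (10), this proves Theorem 2.

For Corollary 1, first take $\log n\sim(1+\varepsilon)\sqrt{2\log T}$ and $d=\lceil\log^2T\rceil$. If $R_T\ge n$, Algorithm 1 elects a location. By Theorem 1 with $N=0$, this has probability tending to zero.

Next take $\log n\sim(1-\varepsilon)\sqrt{2\log T}$. By Lemma 2, the centre of each of $T^{1-o(1)}$ disjoint blocks of length $2n$ is unanimous with probability at least $T^{-(1-\varepsilon)^2-o(1)}$. The blocks are independent, so $\mathbb P(R_T\ge n)\to1$. ∎

### A.4 Proof of Theorem 3

Fix $q$. Successive blocks are separated by $q$ observations. By induction from the definition of $\bar\beta$, their joint law is within $(T/q)\bar\beta(q)$ of the product of their laws in total variation. Each error event below involves one block length. We may therefore compute with independent blocks and add $b_T$ at the end.

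Suppose that the range of a cut contains no change-point. Each voter's three blocks are then i.i.d. whichever way its coin falls, so its split is independent of the coin. The number of supporters is $\mathrm{Binomial}(K_q,1/2)$. By Hoeffding's inequality, the cut is elected with probability at most $e^{-\gamma^2K_q/2}\le(\alpha q/T)^4$. Summing over at most $T/(2q)$ cuts, and then over $q$, gives at most $\alpha$. Outside this event every elected range contains a change-point, which proves (i).

For (ii), take $q=q_i$ and $j=\lceil\eta_i/(2q)\rceil$. By (C2), the range of this cut lies in the two segments adjacent to $\eta_i$. Only $Y_{j-1}$ can straddle $\eta_i$, so (C1) applies to all voters but the first. Since $\gamma K_q\ge4$, their expected support exceeds the quota by at least $\gamma K_q/4$. The cut thus fails to be elected with probability at most $e^{-\gamma^2K_q/8}\le\alpha q_i/T$. These bounds sum to at most $\alpha$, because $\sum_iq_i\le T$.

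Suppose that none of these errors occurs. The elected range for $\eta_i$ has length $\ell_i$. Either it is kept, or it meets a kept range that is no longer. In both cases some kept range of length at most $\ell_i$ lies within $2\ell_i$ of $\eta_i$. That range contains a change-point, which by (C2) can only be $\eta_i$. The kept ranges are disjoint and each contains a change-point, so there are no others. ∎

### A.5 Proof of Proposition 1

Put $\ell=\lceil\log^2T\rceil$. On each segment we first approximate $y$ by a bounded stationary $\ell$-dependent sequence $\xi$.

In the tvACD model, compute $\xi_t$ from the recursion with the segment's parameters, restarted from zero at time $t-\ell$ and driven by the same innovations. The means of the $\psi_t$ are bounded. When $t-\ell$ and $t$ lie in the segment, the difference between the two recursions solves the homogeneous recursion. Its mean decays geometrically, so

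$$\mathbb E|y_t-\xi_t|\le C\varrho^\ell\tag{11}$$

for constants $C$ and $\varrho<1$.

In the tvHawkes model, use the cluster representation (Hawkes and Oakes, 1974). Compute $\xi_t$ from the clusters born in $(t-\ell,t]$, under the segment's parameters. Choose $u>0$ with $\bar\alpha<\underline\beta-u$. The expected sum of $e^{u\cdot\mathrm{age}}$ over the points of a cluster is at most $\sum_{j\ge0}\{\bar\alpha/(\underline\beta-u)\}^j<\infty$. Older clusters therefore put an expected $O(e^{-u\ell})$ points in $(t-1,t]$, and (11) holds again.

Set $f_t=\mathbb E\xi_t$. The same approximation, applied to the stationary regime at every lag, shows that its covariances decay geometrically. It also shows that its mean and long-run variance are within $o(1)$ of those of $\xi$. By (11) and Markov's inequality, with probability tending to one the sum of $|y_t-\xi_t|$ over each segment is $O(\ell)$, uniformly over segments.

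Now cut each segment into blocks of length $b=\ell^3$, separated by gaps of length $\ell$. The centred block sums of $\xi$ are i.i.d. and bounded by $O(b)$. Define $\sigma_i^2$ as their variance divided by $b+\ell$. It differs from the long-run variance of $\xi$ by $O(1/\ell)$. So $\sigma_i^2$ is bounded away from zero and is $O(\ell)$.

With probability $1-O(1/T)$, the following hold simultaneously on all segments.

- By (F4), the partial sums of the block sums are within $O(b\log T)$ of the increments of $\sigma_iB_i$ at multiples of $b+\ell$, for a Brownian motion $B_i$ on an extended probability space.
- The centred gap sums are independent and bounded by $O(\ell)$. By Hoeffding's inequality, those inside $(k,l]$ total $O\big(\ell\sqrt{(l-k)\log T/b}\big)=o(\sqrt{l-k})$.
- Incomplete blocks and gaps at the ends of $(k,l]$ contribute $O(b\log T)$, both to the noise and to $\sigma_iB_i$.

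The total error is $o(\sqrt{l-k})+O(\log^7T)$. For $d\ge(\log T)^{15}$ and large $T$, this is at most $\sigma_i\sqrt{\max(l-k,d)}$. ∎
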